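\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{hyperref}

\declaretheorem[numberwithin=section]{theorem}
\declaretheorem[sibling=theorem]{lemma}
\declaretheorem[sibling=theorem]{corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bw}{\mathbf{w}}
\DeclareMathOperator{\ord}{ord}

\title{The density of always solvable lights out boards\\ through vanishing sums of roots of unity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that in every fixed dimension, the side lengths for which the lights out game on a grid is always solvable have a natural density, and that this density is strictly between $0$ and $1$. For the $n\times n$ grid, the nullity of the game has a limiting distribution. The main tool holds over any field $F$. Suppose an $F$-linear combination of $k$ roots of unity vanishes, no proper subsum vanishes, and the ratios of the roots generate a group of order $m$. We prove that the ratios generate an extension of $F$ of degree $O_{k,\varepsilon}(m^\varepsilon)$ for every $\varepsilon>0$. It follows that on a fixed subvariety of $\mathbb{G}_m^d$ over a finite field, away from the translates of positive-dimensional subtori it contains, the order of a point grows faster than any power of its degree. This is a weak form of a conjecture of Poonen. The proof does not give explicit constants.
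\end{abstract}

\section{Introduction}

The first question about a linear system $Ax=b$ is whether it has a solution for every $b$. We study this question for the lights out game on the grid $\{1,\ldots,n\}^d$. Every vertex carries a light and a button, and the button toggles the lights of the vertex and of its neighbors. Switching off a configuration $b$ amounts to solving $Ax=b$ over $\F_2$, where $A$ is the adjacency matrix of the grid plus the identity. Let $\nu_d(n)$ be the nullity of $A$. The board is \emph{always solvable} if $\nu_d(n)=0$. In general, a solvable configuration has $2^{\nu_d(n)}$ solutions.

The nullity also matters for algorithms. Wang, Xu and Zhou \cite{WXZ} solve the $n\times n$ game in $O(n^\omega\log n)$ time using a zero forcing set, where $\omega$ is the exponent of matrix multiplication. They point to the singular sizes as the obstacle to using the nested dissection algorithm of Alon and Yuster \cite{AY}. Minimizing the number of presses is NP-hard on general graphs \cite{BBH}, but it is easy when the nullity is small. So one would like to know how often a board is singular, and how large its nullity usually is.

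Sutner \cite{Sutner} expressed $\nu_2(n)$ as the degree of the greatest common divisor of two Chebyshev polynomials over $\F_2$. Infinite families of singular and of non-singular sizes are known, see \cite{Sutner,GKW,HMP}, and Zaidenberg \cite{Zaidenberg} studied them through torsion points on a plane curve. There is also numerical evidence about frequencies. For example, Boyles \cite{Boyles} found that $\nu_2(n)=2$ for about $5\%$ of all $n\le 25000$. To our knowledge, even for $d=2$ it was not known whether the always solvable sizes have a density, or whether they make up a positive proportion of all sizes.

The difficulty is arithmetic. A board is singular only if
\begin{equation}\label{eq:lights}
1+x_1+x_1^{-1}+\cdots+x_d+x_d^{-1}=0
\end{equation}
has a solution in $(n+1)$th roots of unity in $\overline{\F}_2$. More generally, a \emph{vanishing sum} over a field $F$ is an identity $\alpha_1\xi_1+\cdots+\alpha_k\xi_k=0$, where the $\alpha_i\in F$ are non-zero and the $\xi_i\in\overline F$ are roots of unity. It is \emph{minimal} if no non-empty proper subsum vanishes. Its \emph{order} $m$ is the order of the group $\mu_m$ generated by the ratios $\xi_i/\xi_j$. Over $\Q$, Mann \cite{Mann} bounded the order of a minimal vanishing sum in terms of $k$. This leads to a complete description of the torsion points on a subvariety of a torus in characteristic zero \cite{Laurent,SA}. Over a finite field no such bound exists, since every non-zero algebraic element is a root of unity.

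What one can hope for is that the orders that occur are rare, because the degree $[F(\mu_m):F]$ has to be unusually small. For $F=\F_2$, prime $m$ and odd $k$, Kedlaya and Yekhanin \cite{KY} bounded this degree by $O(m^{1-1/(k-1)})$. See \cite{DZ} for other restrictions on vanishing sums in positive characteristic. Poonen conjectured that on a subvariety of a semiabelian variety over $\F_q$, a point of degree $D$ has order exponential in $D$, unless it lies on a translate of a positive-dimensional semiabelian variety contained in the subvariety \cite{Voloch}. For plane curves satisfying a mild condition, a theorem of Voloch \cite{Voloch} gives order at least $D^{2-\varepsilon}$ for large $D$. We know of no earlier bound for general curves with an exponent above $2$. The different regime of large characteristic is treated in \cite{CKSZ}.

\paragraph{Our contribution}
We settle the existence and positivity of the density in every dimension.

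\begin{restatable}[Main]{theorem}{mainthm}\label{thm:main}
Fix $d\ge1$.
\begin{enumerate}
\item For every $j\ge0$, the set $\{n : \nu_d(n)=j\}$ has a natural density $\delta_d(j)$. Moreover, $0<\delta_d(0)<1$.
\item For every $\eta>0$, the function $\nu_d$ agrees with a quasi-polynomial outside a set of upper density at most $\eta$.
\item For $d=2$, we have $\sum_j\delta_2(j)=1$, and $\delta_2(j)>0$ for every value $j$ that $\nu_2$ takes.
\end{enumerate}
\end{restatable}

As a consequence, for any $\psi(n)\to\infty$ and all $n$ in a set of density one, a solution of the $n\times n$ game with the fewest presses can be found in $O(n^2\psi(n))$ time (\autoref{cor:alg}). The main theorem rests on the following bound, which is uniform in the field.

\begin{restatable}{theorem}{sumthm}\label{thm:sums}
For every $k$ and $\varepsilon>0$ there is a constant $C(k,\varepsilon)$ with the following property. If a minimal vanishing sum over a field $F$ has at most $k$ terms and order $m$, then $[F(\mu_m):F]\le C(k,\varepsilon)\,m^\varepsilon$.
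\end{restatable}

It also gives a superpolynomial bound in Poonen's problem for tori. For $x\in(\overline{\F}_q^\times)^d$, let $\ord(x)$ be its multiplicative order and let $\deg(x)=[\F_q(x):\F_q]$.

\begin{restatable}{corollary}{ordercor}\label{cor:order}
Let $X\subseteq(\overline{\F}_q^\times)^d$ be the zero set of finitely many Laurent polynomials over $\F_q$, and let $\varepsilon>0$. If $x\in X$ lies on no translate of a positive-dimensional subtorus contained in $X$, then $\deg(x)=O_{X,\varepsilon}(\ord(x)^\varepsilon)$.
\end{restatable}

This falls short of the exponential bound in the conjecture. Our proof is by compactness, so it gives neither $C(k,\varepsilon)$ nor the numerical values of the densities.

The idea behind \autoref{thm:sums} is as follows. If the degree is at least $m^\varepsilon$, then the Galois group is a large multiplicative subgroup of $\Z/m$. By an estimate of Bourgain \cite{Bourgain}, it has many additive relations of some bounded length $2s$. Conjugate a tuple of roots of unity by the $2s$ elements of a random relation. This multiplies the number of multiplicatively independent entries by about $2s-1$, but it multiplies the number of independent algebraic relations among them by about $2s$. Such a step cannot be repeated forever. The use of an extremal ratio of dimensions in an ultraproduct is inspired by the Larsen--Pink inequality \cite{LP} and its treatment by Hrushovski and Wagner \cite{HW}.

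\section{Preliminaries}

The \emph{upper} and \emph{lower density} of a set $S$ of positive integers are the upper and lower limit of $|S\cap[1,x]|/x$. If they agree, their value is the \emph{natural density} of $S$. A \emph{quasi-polynomial} is a function that is given by a polynomial on each residue class to some fixed modulus.

We write $e(z)=\exp(2\pi iz)$, and $\mu_m$ for a cyclic group of roots of unity of order $m$. The Galois group of $F(\mu_m)/F$ is identified with a subgroup of $(\Z/m)^\times$, where $h$ acts by $\xi\mapsto\xi^h$. For $F=\F_q$ its size is $\ord_m(q)$, the multiplicative order of $q$ modulo $m$. For a tuple $y=(y_1,\ldots,y_K)$, we write $y^h=(y_1^h,\ldots,y_K^h)$ for a scalar $h$, and $y^{\bw}=\prod_i y_i^{w_i}$ for a vector $\bw\in\Z^K$. Tuples are multiplied coordinatewise.

We use one deep result. Note that the modulus in it is arbitrary.

\begin{theorem}[\cite{Bourgain}]\label{thm:bourgain}
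For every $\gamma>0$ there are $\delta>0$ and $C_0\ge1$ such that for every positive integer $m$, every subgroup $H\le(\Z/m)^\times$ with $|H|\ge m^\gamma$, and every integer $\lambda$ coprime to $m$,
\[
\Bigl|\sum_{h\in H}e(\lambda h/m)\Bigr|\le C_0\,m^{-\delta}|H|.
\]
\end{theorem}

Next, we show that moduli with a small multiplicative order are rare. Arguments of this kind are standard, see \cite{KR}. We include one because we need a convergent sum.

\begin{lemma}\label{lem:rare}
Fix $q\ge2$ and $C>0$. Let $\cE$ be the set of all $m$ coprime to $q$ with $\ord_m(q)\le Cm^{1/4}$. Then $\sum_{m\in\cE}1/m<\infty$.
\end{lemma}
\begin{proof}
It suffices to show that $\cE$ has $O(x/\log^2x)$ elements in $(x/2,x]$. Each of the following four classes contains $O(x/\log^2x)$ integers $m\le x$.
\begin{enumerate}
\item $m$ is divisible by $b^2$ for some $b>\log^2x$. The count is at most $\sum_{b>\log^2x}x/b^2$.
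\item $m$ has more than $5\log\log x$ distinct prime factors. Then $m$ has at least $\log^3x$ divisors, while the integers up to $x$ have $O(x\log x)$ divisors in total.
\item $m$ has a prime factor $\ell>\log^6x$ with $\ord_\ell(q)\le\ell^{1/3}$. The primes $\ell\le y$ with $\ord_\ell(q)\le\ell^{1/3}$ divide $\prod_{j\le y^{1/3}}(q^j-1)$, so there are $O(y^{2/3})$ of them. Hence those above $\log^6x$ have reciprocal sum $O(1/\log^2x)$.
\item $m$ has distinct prime factors $\ell,\ell'$ with $g=\gcd(\ell-1,\ell'-1)>\log^4x$. For each $g$, the count is at most $x\,((1+\log x)/g)^2$, and we sum over $g$.
\end{enumerate}
Let $m\in(x/2,x]$ be coprime to $q$ and in none of these classes. Its prime factors have product at least $m/\log^4x$, and each of them satisfies $\ord_\ell(q)\ge\ell^{1/3}/\log^2x$. The least common multiple of a list of integers is at least their product divided by the product of their pairwise greatest common divisors. Since $\ord_\ell(q)$ divides both $\ord_m(q)$ and $\ell-1$, we get
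\[
\ord_m(q)\ge m^{1/3}(\log x)^{-O((\log\log x)^2)}.
\]
Therefore $m\notin\cE$ once $x$ is large.
\end{proof}

\begin{lemma}\label{lem:sieve}
Let $\cE$ be a set of positive integers with $\sum_{m\in\cE}1/m<\infty$.
\begin{enumerate}
\item The upper density of the integers with a divisor $m\in\cE$, $m>M$, tends to $0$ as $M\to\infty$.
\item For every $N_0\ge1$, the integers $N=N_0u$ such that $u$ is odd and every divisor of $N$ in $\cE$ divides $N_0$ have positive lower density.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $T_M=\sum_{m\in\cE,\,m>M}1/m$. The upper density in the first statement is at most $T_M$.

For the second statement, take $M\ge2$ with $N_0T_M\le1/2$, let $Q=M!$, and consider the integers $u\le x$ with $u\equiv1\pmod Q$. Suppose $m\in\cE$ divides $N_0u$ but not $N_0$. Then $m'=m/\gcd(m,N_0)>1$ divides $u$. So $m'$ is coprime to $Q$, and $M<m\le N_0x$. Each such $m$ rules out at most $x/(Qm')+1\le N_0x/(Qm)+1$ values of $u$. Since $\cE$ has $o(x)$ elements up to $N_0x$, at least $x/(2Q)-o(x)$ values remain.
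\end{proof}

Finally, we recall ultraproducts, see \cite{CK}. Fix a non-principal ultrafilter $\cU$ on the positive integers. The ultraproduct of sets $S_j$ consists of the sequences $(s_j)$ with $s_j\in S_j$, where two sequences are identified if they agree on a set in $\cU$. Operations are defined coordinatewise. An ultraproduct of fields is a field, and a sequence of automorphisms gives an automorphism of it. An element $(g_j)$ of an ultraproduct of finite groups has infinite order exactly when the orders of the $g_j$ tend to infinity along $\cU$.

Suppose the $S_j$ are finite probability spaces. An \emph{event} is an ultraproduct of subsets $E_j\subseteq S_j$, and its probability is $\lim_\cU\Pr[E_j]$. This probability is finitely additive. An event is \emph{negligible} if it has probability $0$. Finitely many negligible events do not cover the space. By the countable saturation of ultraproducts, countably many do not cover it either.

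\section{Vanishing sums of roots of unity}

This section proves \autoref{thm:sums}. We first study random additive relations in a large subgroup of $(\Z/m)^\times$. We then use them to compare transcendence degree with multiplicative rank, and end with the consequences for points on varieties.

\subsection{Additive relations in the Galois group}

A large subgroup may still be small modulo some divisor of $m$. The first lemma passes to a subgroup that is well spread.

\begin{lemma}\label{lem:spread}
For every $\varepsilon>0$ there are an integer $s\ge2$ and a constant $B\ge1$ such that the following holds. For every $m$ and every subgroup $G\le(\Z/m)^\times$ there is a factorization $m=ar$ with $r\ge|G|m^{-\varepsilon}$ and
\[
\sum_{\lambda\in\Z/r}\phi(\lambda)^s\le B,\qquad\text{where}\quad
\phi(\lambda)=\frac1{|H|}\Bigl|\sum_{h\in H}e\bigl(\lambda c(h)/r\bigr)\Bigr|.
\]
Here $H=\{h\in G: h\equiv1\pmod a\}$, and $c(h)\in\Z/r$ is defined by $h=1+a\,c(h)$.
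\end{lemma}
\begin{proof}
For $a\mid m$, let $G_a=\{h\in G:h\equiv1\pmod a\}$. Choose $a$ to maximize $a^\varepsilon|G_a|$, and let $r=m/a$ and $H=G_a$. Then $r\ge|H|\ge|G|m^{-\varepsilon}$.

Let $\lambda\in\Z/r$ have additive order $o$, so that $\lambda/r=\lambda'/o$ with $\lambda'$ coprime to $o$. Let $g=\gcd(a,o)$, and choose $w$ coprime to $o$ with $a\equiv gw\pmod o$. Since $c(hh')=c(h)+c(h')+a\,c(h)c(h')$, the map
\[
\pi(h)=1+gw\,c(h) \bmod go
\]
is a homomorphism from $H$ to $(\Z/go)^\times$. Its kernel is $G_{ao}$. By the choice of $a$, its image has size $|G_a|/|G_{ao}|\ge o^\varepsilon\ge(go)^{\varepsilon/2}$.

Let $\bar w$ be an inverse of $w$ modulo $o$. Then $\lambda'\bar w$ is coprime to $go$, and
\[
e\bigl(\lambda c(h)/r\bigr)=e\bigl(\lambda'\bar w\,(\pi(h)-1)/(go)\bigr).
\]
So \autoref{thm:bourgain} with $\gamma=\varepsilon/2$ gives $\phi(\lambda)\le C_0o^{-\delta}$. At most $o$ elements of $\Z/r$ have order $o$. Taking $s\ge\max(2,3/\delta)$, we get $\sum_\lambda\phi(\lambda)^s\le C_0^s\sum_{o\ge1}o^{-2}$.
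\end{proof}

With the notation of \autoref{lem:spread}, a \emph{random relation} is a uniformly random solution $(h_1,\ldots,h_{2s})\in H^{2s}$ of
\[
h_1+\cdots+h_s=h_{s+1}+\cdots+h_{2s}\quad\text{in }\Z/m.
\]
Let $c_i=c(h_i)$ and $c=c_1+\cdots+c_s$. Let $\sigma_i=1$ for $i\le s$, and $\sigma_i=-1$ for $i>s$. The equation is then equivalent to $\sum_i\sigma_ic_i=0$ in $\Z/r$.

\begin{lemma}\label{lem:relation}
A random relation has the following properties.
\begin{enumerate}
\item The sum $c$ takes each value with probability at most $B^2/r$.
\item Let $b,b_1,\ldots,b_{2s}\in\Z/r$, and suppose $b_i-b_{i'}$ has order $o$ for some $i\ne i'$. Then $\sum_i\sigma_ib_ic_i=b$ holds with probability at most $B^2o^{-1/s}$.
\end{enumerate}
\end{lemma}
\begin{proof}
First let $h_1,\ldots,h_{2s}$ be independent and uniform in $H$, and let $p$ be the distribution of $c$. Fourier inversion gives $p(z)\le B/r$ for all $z$. The event $\sum_i\sigma_ic_i=0$ has probability $\sum_zp(z)^2\ge1/r$. Conditioned on it, $c=z$ has probability at most $r\,p(z)^2\le B^2/r$.

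For the second statement, Fourier inversion for the two equations bounds the conditional probability by
\[
\frac1r\sum_{\kappa\in\Z/r}\ \sum_{\lambda\in\Z/r}\ \prod_{i=1}^{2s}\phi(\lambda+\kappa b_i).
\]
Let $\beta=b_i-b_{i'}$. We apply H\"older's inequality to the inner sum, with exponent $s$ for the product of the factors $i$ and $i'$, and exponent $2s$ for each other factor. As $\phi\le1$, the inner sum is at most
\[
B^{1-1/s}\Bigl(\sum_\lambda\phi(\lambda)^s\phi(\lambda+\kappa\beta)^s\Bigr)^{1/s}.
\]
For fixed $\lambda$, the average of $\phi(\lambda+\kappa\beta)^s$ over $\kappa$ is at most $B/o$. By concavity, the probability is at most $B^{1-1/s}(B^2/o)^{1/s}\le B^2o^{-1/s}$.
\end{proof}

\subsection{Transcendence degree}

Throughout this subsection, we suppose that \autoref{thm:sums} fails for some $k$ and $\varepsilon$. Then for every $j$ there is a field $F$ and a minimal vanishing sum $\sum_i\alpha_i\xi_i=0$ over $F$ of order $m$, such that $L=F(\mu_m)$ has degree greater than $jm^\varepsilon$ over $F$. We suppress the index $j$. We may assume that all these sums have the same number of terms, and that $\xi_1=1$. Thus the $\xi_i$ generate $\mu_m$.

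Apply \autoref{lem:spread} to the Galois group of $L/F$. It gives $m=ar$ with $r>j$. We replace $F$ by $F(\mu_a)$, so that the Galois group of $L/F$ becomes $H$. The constants $s$ and $B$ do not depend on $j$.

We now take ultraproducts over $j$, and keep the names $F$, $L$, $H$, $\mu_m$, $\mu_r$, $\Z/m$, $\Z/r$, $a$, $\alpha_i$ and $\xi_i$. The ring $\Z/m$ acts on the group $\mu_m\subseteq L^\times$ by exponentiation. Every $h\in H$ gives an automorphism of $L$ that fixes $F$ and acts on $\mu_m$ by $\xi\mapsto\xi^h$. From now on, the words integer, finite and polynomial have their ordinary meaning. In particular, $\mu_m$ has elements of infinite order.

Let $\Delta$ be the group of all $\xi\in\mu_m$ such that $\xi^a$ has finite order. Every element of $\Delta$ has a positive integer power in $F$, so it is algebraic over $F$. The quotient $\mu_m/\Delta$ is torsion-free, so it embeds in the $\Q$-vector space
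\[
W=(\mu_m/\Delta)\otimes\Q.
\]
We write $W$ additively, and $[\xi]$ denotes the class of $\xi$. The ring $\Z/m$ acts linearly on $W$. Let $W_0=\{v\in W: av=0\}$. Since $h=1+a\,c(h)$, every $h\in H$ is the identity on $W_0$.

For a finite-dimensional subspace $V\subseteq W$, let $\tau(V)$ be the transcendence degree over $F$ of the field generated by $F$ and all $\xi$ with $[\xi]\in V$. We call a tuple $y$ of elements of $\mu_m$ a \emph{basis} of $V$ if its classes form a basis. Every $\xi$ with $[\xi]\in V$ is then algebraic over $F(y)$, so $\tau(V)$ is the transcendence degree of $F(y)$. It follows that for $h\in H$,
\begin{equation}\label{eq:tau}
\tau(V)\le\dim V,\qquad \tau(hV)=\tau(V),\qquad \tau(V+V')+\tau(V\cap V')\le\tau(V)+\tau(V').
\end{equation}
Our goal is to show that $\tau(V)=\dim V$. Events below refer to a random relation, unless we say otherwise.

\begin{lemma}\label{lem:generic}
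Let $y$ be a basis of a subspace of dimension $K$, let $\beta\in(L^\times)^K$, and let $f$ be a non-zero polynomial in $K$ variables over $L$. Then the event $f(\beta\cdot y^{ac})=0$ is negligible.
\end{lemma}
\begin{proof}
By \autoref{lem:relation}, it suffices to prove this for $c$ uniform in $\Z/r$. Expanding $f$ into monomials gives $f(\beta\cdot y^{ac})=\sum_{i=1}^Tb_i\theta_i^c$, where $b_i\in L^\times$ and $\theta_i=(y^{\bw_i})^a\in\mu_r$ for distinct vectors $\bw_i$. Since $y$ is a basis, $\theta_i/\theta_{i'}$ has infinite order whenever $i\ne i'$.

We show by induction on $T$ that the set $Z$ of zeros of any such sum is negligible. For $T=1$ it is empty. Let $T>1$, and suppose $Z$ has positive probability. The shifts $Z,Z-1,Z-2,\ldots$ all have this probability, so two of them meet in positive probability. Hence $Z\cap(Z-\ell)$ is not negligible for some integer $\ell\ge1$. On this set we have $\sum_{i=2}^Tb_i(\theta_i^\ell-\theta_1^\ell)\theta_i^c=0$. The coefficients are non-zero, which contradicts the induction hypothesis.
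\end{proof}

\begin{lemma}\label{lem:fixed}
If $V\subseteq W_0$ is finite-dimensional, then $\tau(V)=\dim V$.
\end{lemma}
\begin{proof}
Let $y$ be a basis of $V$. The entries of $y^{a^2}$ have finite order, so after replacing $y$ by a power we may assume they are $1$. Expanding the product $\prod_{i\le s}(1+ac_i)$ then gives $y^{h_1\cdots h_s}=y\cdot y^{ac}$. Suppose $f(y)=0$ for a non-zero polynomial $f$ over $F$. Applying the automorphism $h_1\cdots h_s$, we see that $f(y\cdot y^{ac})=0$ for every relation. This contradicts \autoref{lem:generic}.
\end{proof}

The next lemma is the key step.

\begin{lemma}\label{lem:amplify}
Let $V\subseteq W$ have dimension $K$. There are $h_1,\ldots,h_{2s}\in H$ with the following properties.
\begin{enumerate}
\item $\tau(h_1V+\cdots+h_{2s}V)\le2s\,\tau(V)-K$.
\item If $v_1,\ldots,v_{2s}\in V$ and $\sum_i\sigma_ih_iv_i=0$, then $v_i-v_{i'}\in W_0$ for all $i,i'$.
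\end{enumerate}
\end{lemma}
\begin{proof}
Let $y$ be a basis of $V$. Choose a countable subfield $F_1\subseteq F$ such that $F_1(y)$ has transcendence degree $\tau(V)$ over $F_1$. It suffices that $F_1$ contain the coefficients of the equations that make the entries of $y$ algebraic over a transcendence basis chosen among them.

We consider two countable families of events. Let $u=h_1+\cdots+h_s=s+ac$. The first family consists of the events $f(y^u)=0$, for non-zero polynomials $f$ over $F_1$. Since $y^u=y^s\cdot y^{ac}$, these are negligible by \autoref{lem:generic}.

The second family consists of the events
\begin{equation}\label{eq:event}
\prod_{i=1}^{2s}z_i^{a\sigma_ih_i}=1,
\end{equation}
where $z_1,\ldots,z_{2s}$ lie in the group generated by the entries of $y$, and $[z_i]-[z_{i'}]\notin W_0$ for some $i,i'$. Choose a generator of $\mu_r$ in each factor of the ultraproduct, and let $\zeta$ be the resulting element. We can write $z_i^a=\zeta^{w_i}$ with $w_i\in\Z/r$. Then \eqref{eq:event} says that
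\[
\sum_i\sigma_i(aw_i)c_i=-\sum_i\sigma_iw_i.
\]
The condition $[z_i]-[z_{i'}]\notin W_0$ means that $(z_i/z_{i'})^{a^2}$ has infinite order, that is, $aw_i-aw_{i'}$ has infinite order. By \autoref{lem:relation}, the event is negligible.

Fix a relation $(h_1,\ldots,h_{2s})$ outside all these events. The two fields
\[
F_1(y^{h_1},\ldots,y^{h_s})\qquad\text{and}\qquad F_1(y^{h_{s+1}},\ldots,y^{h_{2s}})
\]
each have transcendence degree at most $s\,\tau(V)$ over $F_1$, because every $y^{h_i}$ is the image of $y$ under an automorphism fixing $F_1$. Both contain the entries of $y^u$, since $u$ also equals $h_{s+1}+\cdots+h_{2s}$. These $K$ entries are algebraically independent over $F_1$. So the compositum has transcendence degree at most $2s\,\tau(V)-K$ over $F_1$. Enlarging the base field to $F$ cannot increase the transcendence degree, which proves the first property.

Now suppose $\sum_i\sigma_ih_iv_i=0$. After multiplying all $v_i$ by a positive integer, we have $v_i=[z_i]$ with $z_i$ in the group generated by $y$, and $\prod_iz_i^{\sigma_ih_i}\in\Delta$. After multiplying by a further positive integer, \eqref{eq:event} holds. Our relation avoids the second family, so all differences $v_i-v_{i'}$ lie in $W_0$.
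\end{proof}

\begin{theorem}\label{thm:independent}
$\tau(V)=\dim V$ for every finite-dimensional subspace $V\subseteq W$.
\end{theorem}
\begin{proof}
Otherwise, the infimum $\rho$ of $\tau(V)/\dim V$ over all non-zero $V$ satisfies $0\le\rho<1$. Let $\eta>0$, and choose $V$ of dimension $K\ge1$ with $\tau(V)\le(\rho+\eta)K$. Let $V_0=V\cap W_0$ and $K_0=\dim V_0$. Take $h_1,\ldots,h_{2s}$ from \autoref{lem:amplify}.

We first show that $V_0$ is small. Suppose $h_1v_1=h_2v_2$ with $v_1,v_2\in V$. The second property in \autoref{lem:amplify}, applied to $(v_1,-v_2,0,\ldots,0)$, gives $v_1\in V_0$. As $H$ is the identity on $V_0$, we get $h_1V\cap h_2V=V_0$. By \eqref{eq:tau} and \autoref{lem:fixed},
\[
\rho(2K-K_0)\le\tau(h_1V+h_2V)\le2(\rho+\eta)K-K_0.
\]
Hence $(1-\rho)K_0\le2\eta K$.

Next, consider the map $(v_i)\mapsto\sum_i\sigma_ih_iv_i$ on $V^{2s}$. By the same property, its kernel has dimension at most $K+(2s-1)K_0$. So its image $h_1V+\cdots+h_{2s}V$ has dimension at least $(2s-1)(K-K_0)$. The first property in \autoref{lem:amplify} now gives
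\[
\rho(2s-1)(K-K_0)\le2s(\rho+\eta)K-K,
\]
and therefore $(1-\rho)K\le2s\eta K+2sK_0$. Multiplying by $1-\rho$ and using the bound on $K_0$, we obtain $(1-\rho)^2\le6s\eta$. Since $s$ is fixed and $\eta$ is arbitrary, this is a contradiction.
\end{proof}

We can now finish the argument.

\sumthm*
\begin{proof}
Suppose not, and keep the notation above. The identity $\sum_i\alpha_i\xi_i=0$ holds in $L$. There are only finitely many subsums, so no non-empty proper subsum vanishes in $L$.

Not all $\xi_i$ lie in $\Delta$. Otherwise $\xi_i^{a\ell}=1$ for all $i$ and some integer $\ell\ge1$. As the $\xi_i$ generate $\mu_m$ in each factor, this would give $r\le\ell$ for a set of indices $j$ in $\cU$, whereas $r>j$.

The classes $[\xi_i]$ generate a free abelian group. Let $y$ be a tuple in $\mu_m$ that represents a basis of this group, and write $\xi_i=\theta_iy^{\bw_i}$ with $\theta_i\in\Delta$. By \autoref{thm:independent}, the entries of $y$ are algebraically independent over $F$, and hence over its algebraic extension $F(\Delta)$. So in $\sum_i\alpha_i\theta_iy^{\bw_i}=0$, the terms with $\bw_i=0$ sum to zero. This subsum is non-empty because $\xi_1=1$, and it is proper because some $\xi_i\notin\Delta$. This is a contradiction.
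\end{proof}

\subsection{Points on varieties}

We return to ordinary fields. Let $X\subseteq(\overline{\F}_q^\times)^d$ be the zero set of finitely many Laurent polynomials over $\F_q$, with $k$ terms in total. Let $X[N]$ be the set of points of $X$ whose order divides $N$. A \emph{binomial set} is a subset of $(\overline{\F}_q^\times)^d$ defined by finitely many equations of the form $y^{\bw}=\theta$ with $\theta\in\overline{\F}_q^\times$.

Evaluating a defining polynomial at $x\in X$ gives a vanishing sum over $\F_q$. We split each of these sums into minimal vanishing sums, and call them the \emph{blocks} of $x$. The order of a block divides $\ord(x)$. Let $S_x\subseteq\Z^d$ be the set of differences of two exponent vectors from the same block, and let
\[
Z_x=\{y: y^{\bw}=x^{\bw}\text{ for all }\bw\in S_x\}.
\]
Every block still vanishes at each $y\in Z_x$. Hence $x\in Z_x\subseteq X$. Note that there are only finitely many possibilities for $S_x$.

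\ordercor*
\begin{proof}
If some non-zero $\mathbf{u}\in\Z^d$ were orthogonal to $S_x$, then $Z_x$ would contain $(x_1t^{u_1},\ldots,x_dt^{u_d})$ for all $t\ne0$, which is excluded. So $S_x$ generates a subgroup of $\Z^d$ of finite index $D=O_X(1)$. Let $E$ be the field generated over $\F_q$ by the $x^{\bw}$ with $\bw\in S_x$. Each $x_i^D$ lies in $E$, so $\deg(x)\le D^d[E:\F_q]$. The field $E$ is the compositum of the fields $\F_q(\mu_m)$, where $m$ runs over the orders of the at most $k$ blocks. Applying \autoref{thm:sums} with $\varepsilon/k$ to each block gives the bound.
\end{proof}

Let $\cE$ be the set in \autoref{lem:rare} for $C=\max(2,C(k,1/4))$. By \autoref{thm:sums},
\begin{equation}\label{eq:blocks}
\text{the order of every block of every point of $X$ lies in $\cE$.}
\end{equation}
This shows that the description of torsion points known in characteristic zero remains true for most $N$.

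\begin{theorem}\label{thm:most}
For every $\eta>0$ there is a finite union $Z\subseteq X$ of binomial sets such that $X[N]\subseteq Z$ for all $N$ outside a set of upper density at most $\eta$.
\end{theorem}
\begin{proof}
By \autoref{lem:rare} and \autoref{lem:sieve}, there is an $M$ such that the integers with a divisor $m\in\cE$, $m>M$, have upper density at most $\eta$. For any other $N$ and any $x\in X[N]$, all blocks of $x$ have order at most $M$ by \eqref{eq:blocks}. Hence $x^{\bw}$ has order at most $M$ for all $\bw\in S_x$. This leaves finitely many possibilities for $Z_x$, and we let $Z$ be their union.
\end{proof}

\section{Lights out on grids}

In this section, $q=2$ and $X$ is the solution set of \eqref{eq:lights}. We take $\cE$ as in \eqref{eq:blocks}, and note that $3\in\cE$. For a side length $n$, we write
\[
N=n+1=2^tN'\qquad\text{with $N'$ odd}.
\]
Then $X[N]=X[N']$. We first express the nullity as a weighted count of $X[N]$. The computation is the standard one with Chebyshev polynomials \cite{Sutner,HMP}.

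Let $P$ be the adjacency matrix over $\F_2$ of the path on $n$ vertices. The matrix of the game is $A=I+\sum_{i=1}^dP_i$, where $P_i$ acts as $P$ on the $i$th factor of $(\F_2^n)^{\otimes d}$. Define $u_0=1$, $u_1=z$ and $u_{j+1}=zu_j+u_{j-1}$ in $\F_2[z]$. Then $u_n$ is the characteristic polynomial of $P$.

\begin{lemma}\label{lem:nullity}
For $x\in X$, let $\iota(x)$ be the number of coordinates different from $1$. There are numbers $g_t(i)\ge0$, depending only on $d$, $t$ and $i$, such that
\[
\nu_d(n)=\sum_{x\in X[N]}g_t(\iota(x)).
\]
Moreover, $g_t(i)>0$ if $t\ge1$ or $i=d$.
\end{lemma}
\begin{proof}
Induction gives $(x+x^{-1})\,u_n(x+x^{-1})=x^N+x^{-N}$. Therefore
\[
u_n(z)=z^{2^t-1}\prod(z+\xi+\xi^{-1})^{2^{t+1}},
\]
where the product is over the pairs $\{\xi,\xi^{-1}\}$ with $\xi\in\mu_{N'}\setminus\{1\}$. Different pairs give different non-zero roots. An end vertex of the path is a zero forcing set, so an eigenvector of $P$ is determined by its first entry. Hence $P$ has one Jordan block for each eigenvalue.

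Over $\overline{\F}_2$, the matrix $A$ splits into a direct sum indexed by the $d$-tuples of eigenvalues $x_j+x_j^{-1}$. Suppose exactly $i$ of the $x_j$ differ from $1$. The summand is the left side of \eqref{eq:lights} times the identity, plus a nilpotent matrix. This nilpotent matrix is the Kronecker sum of $i$ nilpotent Jordan blocks of size $2^{t+1}$ and $d-i$ of size $2^t-1$. The summand is non-singular unless $x\in X$, and exactly $2^i$ points $x$ give the same tuple of eigenvalues. So we can take $g_t(i)$ to be $2^{-i}$ times the nullity of the Kronecker sum. It is positive unless one of the Jordan blocks has size zero.
\end{proof}

\mainthm*
\begin{proof}
We begin with the second statement. The number of points of $\mu_{N'}^d$ in a fixed binomial set is a quasi-polynomial in the odd integer $N'$. Indeed, by the Smith normal form, a monomial change of coordinates turns the equations into $y_i^{a_i}=\theta_i$ for $1\le i\le d$, with $a_i\ge0$, together with equations that have no unknowns. With $b=\gcd(a_i,N')$, the $i$th equation has $b$ solutions in $\mu_{N'}$ if $\theta_i^{N'/b}=1$, and none otherwise. This count is periodic in $N'$ if $a_i>0$. If $a_i=0$, it is identically $N'$ or identically $0$.

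Take $Z$ from \autoref{thm:most} with $\eta/2$. Binomial sets are closed under intersection, and the sets $\{y_i=1\}$ are binomial. So for fixed $t$, inclusion and exclusion shows that the sum of $g_t(\iota(x))$ over $Z\cap\mu_{N'}^d$ is a quasi-polynomial in $N'$. Choose $t_0$ with $2^{-t_0}\le\eta/2$. Each condition $t=0,\ldots,t_0-1$ defines a residue class of $n$, so these sums combine into one quasi-polynomial in $n$. By \autoref{lem:nullity}, it equals $\nu_d(n)$ whenever $t<t_0$ and $X[N]\subseteq Z$. The remaining $n$ have upper density at most $\eta$.

We turn to the first statement. Up to finitely many elements, the set on which a quasi-polynomial equals $j$ is a union of residue classes. So the upper and lower density of $\{n:\nu_d(n)=j\}$ differ by at most $2\eta$ for every $\eta>0$, and $\delta_d(j)$ exists.

By \autoref{lem:sieve} with $N_0=1$, the integers $N$ with no divisor in $\cE\setminus\{1\}$ have positive lower density. Suppose such an $N$ has a point $x\in X[N]$. By \eqref{eq:blocks}, every block of $x$ has order $1$. So each block consists of equal terms, and in characteristic $2$ it must have an even number of them. But \eqref{eq:lights} has $2d+1$ terms. Hence $X[N]$ is empty and $\nu_d(n)=0$, which proves $\delta_d(0)>0$. On the other hand, if $6\mid N$, then $t\ge1$ and $(\xi,1,\ldots,1)\in X[N]$ for $\xi$ of order $3$. Hence $\delta_d(0)\le5/6$.

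Finally, let $d=2$. We claim that every $x\in X$ has order in $\cE$. If the five terms of \eqref{eq:lights} form one block, then the order of that block is $\ord(x)$, and \eqref{eq:blocks} applies. Otherwise some block has two terms, and these are equal. We cannot have $x_1=x_2^{\pm1}$, since the left side of \eqref{eq:lights} would be $1$. So one coordinate is $1$, and then the other has order $3$. This proves the claim.

By \autoref{lem:nullity}, the value $\nu_2(n)$ is therefore determined by $t$ and the set of divisors of $N$ in $\cE$. By the first part of \autoref{lem:sieve}, these data take finitely many values outside a set of arbitrarily small upper density. Hence $\sum_j\delta_2(j)=1$. By the second part, applied to $N_0=n_0+1$, the data of any given $n_0$ are shared by a set of $n$ of positive lower density. Hence $\delta_2(\nu_2(n_0))>0$.
\end{proof}

The identity $\sum_j\delta_d(j)=1$ fails for $d=3$. If $N$ is an odd multiple of $3$ and $\xi$ has order $3$, then $X[N]$ contains $(x,x,\xi)$ for every $x\in\mu_N$. So the nullity tends to infinity along these $N$.

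We close with the consequence for optimal play. The algorithm combines the forcing procedure of \cite{WXZ} with the polynomials of \cite{Sutner}. The new ingredient is the bound on the nullity.

\begin{corollary}\label{cor:alg}
Let $\psi(n)\to\infty$. For all $n$ in a set of density one, and every configuration of the $n\times n$ game, one can find a solution with the fewest presses, or report that there is no solution, in $O(n^2\psi(n))$ time.
\end{corollary}
\begin{proof}
Let $b_i,p_i\in\F_2^n$ be the lights and the presses in row $i$. The system reads
\[
p_{i+1}=(P+I)p_i+p_{i-1}+b_i\quad(1\le i\le n),\qquad p_0=p_{n+1}=0.
\]
So the first row forces all other rows in $O(n^2)$ time. The condition $p_{n+1}=0$ becomes $u_n(P+I)\,p_1=b'$, where $b'$ is obtained by forcing from $p_1=0$.

Let $e_1$ be the first unit vector. The map $f\mapsto f(P)e_1$ identifies $\F_2[z]/(u_n)$ with $\F_2^n$. It sends $u_{i-1}$ to the $i$th unit vector, so it can be applied in either direction in $O(n^2)$ time. Under this map, the condition is a linear congruence modulo $u_n(z)$ with coefficient $u_n(z+1)$. The Euclidean algorithm solves it in $O(n^2)$ time. If there are solutions, we force from each of the $2^{\nu_2(n)}$ of them and keep the best. The total time is $O(2^{\nu_2(n)}n^2)$. By the third part of \autoref{thm:main}, we have $2^{\nu_2(n)}\le\psi(n)$ on a set of density one.
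\end{proof}

\end{document}
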